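# The Price of Gaussian Encoders in Variational Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders and variational classifiers approximate a rate-distortion trade-off by using a Gaussian encoder and replacing mutual information with a Kullback-Leibler (KL) term. We study how much this restriction costs when the latent dimension and the capacity of all networks are unlimited. Suppose that the optimal representation carries $R$ nats, and that the encoder has $L$ stochastic layers, each a mixture of $m$ Gaussians. We show that the worst-case loss is $\log\big(1+\frac{R}{L\log(m+1)}\big)$ nats, up to doubly logarithmic terms. The upper bound uses one scalar latent variable per layer and a standard normal prior. The lower bound holds for every prior, decoder and latent dimension, allows full covariance matrices, and extends to importance weighting. Flexible networks therefore cannot always compensate for a Gaussian encoder: in the worst case, a bounded loss requires nearly one Gaussian layer per nat. The lower bound rests on a dimension-free estimate of how well a Gaussian density can fit a sum of many small independent random measures.

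## 1 Introduction

A central goal of representation learning is to describe an input accurately while retaining little information about it. The best possible compromise is given by the rate-distortion function or, in supervised problems, by the Information Bottleneck (IB) (Tishby et al., 1999). Both optimize over all conditional distributions of the representation. Practical methods, such as the variational autoencoder (VAE) (Kingma and Welling, 2014), the $\beta$-VAE (Higgins et al., 2017) and the variational IB (Alemi et al., 2017), optimize over Gaussian encoders only. Their objectives are interpreted as rate-distortion trade-offs (Alemi et al., 2018) and are used to bound the rate-distortion function of real data (Yang and Mandt, 2022).

It is not obvious that the restriction costs anything. A powerful decoder can rearrange the latent space so that posteriors become closer to Gaussian, and trained decoders do this to some extent (Cremer et al., 2018). Learned priors, stochastic depth and importance weighting give further freedom. In this paper we determine how large a gap can survive all of these devices.

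### 1.1 Our Contributions

Informally, our results say that in the worst case over sources

$$
\text{best Gaussian objective}-\text{rate-distortion optimum}\;\approx\;\log\left(1+\frac{R}{L\log(m+1)}\right). \tag{1}
$$

Here $R$ is the mutual information of the optimal representation, $L$ is the number of stochastic layers, and $m$ is the number of Gaussian components per layer. The standard VAE has $L=m=1$, and its worst-case gap is $(1+o(1))\log R$.

Theorem 1 constructs, for every source, a model that attains (1). Theorem 2 gives, for each $R$, one source on which no model does essentially better, simultaneously for all $L$ and $m$. The second result is the harder one, because it places no limit on the number of parameters of the encoder.

### 1.2 Related Literature

Dai and Wipf (2019) proved that Gaussian VAEs can recover the data density, with a vanishing inference gap, when the variance of the decoder tends to zero. In that limit the weight of the distortion changes and the rate diverges. We keep the distortion fixed, as one must in order to estimate a given point of a rate-distortion curve.

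Stochastic depth is known to help in practice (Sønderby et al., 2016; Child, 2021). In the limit of infinitely many layers, the drift of Föllmer (1985) produces a target law at a cost equal to its KL divergence (see Tzen and Raginsky, 2019). This leaves open what a given finite depth can achieve. Chatterjee and Diaconis (2018) determined the sample size needed by importance sampling for a given proposal and target. In our problem both are optimized, along with the space on which they live.

The closest quantitative results concern one-shot coding. An optimal channel can be replaced by a code with an overhead of about $\log R$ (Posner and Rodemich, 1971; Harsha et al., 2010; Li and El Gamal, 2018), and this overhead can be necessary for channel simulation (Braverman and Garg, 2014; Li and El Gamal, 2018). For $L=m=1$, our upper bound is close to what one gets by writing the index of such a code into a narrow Gaussian. The coding converses do not carry over, however. A Gaussian encoder is not charged for its own randomness, and for a Gaussian source under squared error it has no overhead at any rate. To our knowledge, neither a lower bound growing with $R$ nor the dependence on $L$ and $m$ in (1) was previously known.

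Section 2 defines the problem and Section 3 states the bounds. Section 4 examines their scope, and Section 5 concludes. The two theorems are proved in Appendices A and B, using standard facts collected in Appendix C.

#### Notation and Conventions

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. All spaces are standard Borel, all maps are measurable, and all Gaussians are nondegenerate.

| Symbol | Meaning |
|---|---|
| $X$, $U$, $T$ | Input, latent representation and reproduction |
| $d$, $\Lambda$ | Distortion and the level at which it is capped |
| $p$, $q$, $g$ | Prior, encoder and decoder |
| $L$, $m$, $n$ | Numbers of layers, components and importance samples |
| $\mathcal L^*$, $\mathcal L_{L,m}$ | Unrestricted and Gaussian optimal values |
| $\mathcal I(\cdot;\cdot)$, $\mathrm{KL}$ | Mutual information and KL divergence |

## 2 Definitions

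### 2.1 The Variational Model

The problem has three ingredients.

1. **Source.** We are given a random input $X\in\mathcal X$, a reproduction space $\mathcal T$ and a distortion $d:\mathcal X\times\mathcal T\to[0,\infty]$. The Lagrange multiplier is absorbed into $d$. For a channel $W$ from $X$ to $T$, put
$$
\mathcal L(W)=\mathcal I(X;T)+\mathbb E\,d(X,T),\qquad \mathcal L^*=\inf_W\mathcal L(W).
$$

2. **Prior and decoder.** The representation is $U=(U_1,\dots,U_L)$ with $U_j\in\mathbb R^{k_j}$. The dimensions $k_j$, the prior density $p(u)$ and the decoder $g:u\mapsto g(u)\in\mathcal T$ are arbitrary.

3. **Encoder.** The encoder is $q(u|x)=\prod_{j=1}^Lq_j(u_j|x,u_{<j})$, where each factor is a mixture of at most $m$ Gaussian densities. The weights, means and covariance matrices are arbitrary functions of $(x,u_{<j})$.

We call $(p,g,q)$ an *$(L,m)$-model*. With $U\sim q(\cdot|X)$, its objective is

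$$
\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,p\big)+\mathbb E\,d\big(X,g(U)\big). \tag{2}
$$

Let $\mathcal L_{L,m}$ be the infimum of (2) over all $(L,m)$-models. The first term in (2) is at least $\mathcal I(X;U)\ge\mathcal I(X;g(U))$, so the *gap* $\mathcal L_{L,m}-\mathcal L^*$ is nonnegative.

### 2.2 Connections with Other Objectives

Suppose that $d(x,t)=-\log p(x|t)$ for a family of likelihoods, up to an additive function of $x$. Then (2) is the negative evidence lower bound, up to a constant. By Lemma 6, $\mathcal L^*$ is the smallest expected negative log-likelihood of any mixture of the family, up to the same constant.

The importance-weighted objective of Burda et al. (2016) is

$$
-\mathbb E\log\frac1n\sum_{s=1}^n\frac{p(U^{s})\,e^{-d(X,g(U^{s}))}}{q(U^{s}|X)}, \tag{3}
$$

where $U^1,\dots,U^n$ are drawn independently from $q(\cdot|X)$. For $n=1$ it equals (2).

## 3 Matching Bounds on the Gap

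**Assumptions 1.** We assume $\mathcal L^*<\infty$ and fix $\Lambda\ge3$. We let $R$ be the mutual information of a channel attaining $\mathcal L^*$. If there is no such channel, we take $R=\Lambda$.

Both bounds can be understood through one quantity. After $j$ layers have been sampled, the prior and the decoder give each reproduction $t$ a conditional probability $\pi_j(t)$. Steering the remaining layers to $t$ costs about $-\log\pi_j(t)$ nats.

- An encoder can follow the prior, at no cost, until some reproduction is worth its current price. Every layer offers another such opportunity.
- If a single layer takes $t$ from far too expensive to very cheap, then the exact posterior at that layer is scattered over many unrelated regions. We show that no Gaussian can cover them. Each layer is therefore efficient for only a short range of distortion values.

**Theorem 1 (Achievability).** *Under Assumptions 1, for all $L,m\ge1$ there is an $(L,m)$-model with $k_1=\dots=k_L=1$ and standard normal prior such that*

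$$
\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\|p\big)+\mathbb E\min\{d(X,g(U)),\Lambda\}\le\mathcal L^*+\log\left(1+\frac{R}{L\log(m+1)}\right)+\frac52\log\log\Lambda+C .
$$

**Theorem 2 (Converse).** *For every $R\ge3$ there is a source with finite $\mathcal T$ and $0\le d\le R$ such that, for all $L,m,n\ge1$, the objective (3) of every $(L,m)$-model is at least*

$$
\mathcal L^*+\log\frac{R}{L\log(mnR)}-C .
$$

When $0\le d\le R$, a minimizing channel has $\mathcal I(X;T)\le\mathcal L^*\le R$. The two theorems thus combine as follows.

**Corollary 1 (Worst-case gap).** *For $R\ge3$, let $\Gamma(R,L,m)$ be the supremum of $\mathcal L_{L,m}-\mathcal L^*$ over sources with $0\le d\le R$. Then*

$$
-\log\log R-C\;\le\;\Gamma(R,L,m)-\log\left(1+\frac{R}{L\log(m+1)}\right)\;\le\;\frac52\log\log R+C .
$$

*Proof.* For the upper bound, take $\Lambda=R$ in Theorem 1. For the lower bound, take $n=1$ in Theorem 2. Then use $\log(mR)\le3\log(m+1)\log R$, the nonnegativity of the gap, and $\max\{0,\log z\}\ge\log(1+z)-\log2$. ∎

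The parameters play quite different roles.

- **Mutual information.** The gap is unbounded, but it is small compared with $R$. With unlimited networks, Gaussian encoders lose a vanishing fraction of the rate whenever $R\to\infty$ and $\log\log\Lambda=o(R)$.
- **Depth.** For $m=1$ and $L\approx R^a$ with $0\le a<1$, the worst-case gap is $(1-a+o(1))\log R$. A bounded gap requires $L=\Omega(R/\log R)$, and $L=\lceil R\rceil$ gives a gap of $\mathcal O(\log\log R)$.
- **Components and samples.** A layer with $m$ components is worth about $\log(m+1)$ Gaussian layers. At fixed depth, a bounded gap requires $mn=e^{\Omega(R)}$.
- **Dimension, covariance and prior.** None of these affects the leading term. Theorem 2 allows them to be arbitrary, while Theorem 1 uses the simplest choices.

## 4 The Scope of the Assumptions

### 4.1 Other Encoders and Decoders

Randomized decoders do not improve (2). Such a decoder is a mixture of deterministic ones, and (2) is affine in the decoder.

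A smooth invertible change of latent variables that does not depend on $x$ can be absorbed into $p$ and $g$. Theorem 2 therefore covers log-normal encoders (Achille and Soatto, 2018) and any normalizing flow shared by all inputs. It does not cover unrestricted flows whose parameters depend on $x$.

### 4.2 Variational Classifiers

Cross-entropy is unbounded, but the cap in Theorem 1 is easily removed. Let $Y$ be a label in a finite set $\mathcal Y$, and let $\beta\ge1$.

**Corollary 2.** *Suppose that the IB functional $\mathcal I(X;T)+\beta\,\mathcal H(Y|T)$ attains its minimum $\mathcal L^*$ at a representation with $\mathcal I(X;T)=R$. Put $\Lambda=3+\beta\log(2\beta|\mathcal Y|)$. Then there are an encoder and a prior as in Theorem 1, and a soft decoder $\widehat Q(y|u)$, such that*

$$
\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\|p\big)-\beta\,\mathbb E\log\widehat Q(Y|U)\le\mathcal L^*+\log\left(1+\frac{R}{L\log(m+1)}\right)+\frac52\log\log\Lambda+C .
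$$

*Proof.* Let $\mathcal T$ be the probability simplex on $\mathcal Y$, and let $d(x,t)=\beta\,\mathbb E[-\log t(Y)|X=x]$. This source has optimal value $\mathcal L^*$, attained by the reproduction $P_{Y|T}(\cdot|T)$, whose mutual information with $X$ is at most $R$.

Apply Theorem 1 and replace each output $t$ by $\hat t=(1-\epsilon)t+\epsilon/|\mathcal Y|$, where $\epsilon=1/(2\beta)$. Then $d(x,\hat t)\le\Lambda$, and $d(x,\hat t)\le d(x,t)-\beta\log(1-\epsilon)\le d(x,t)+1$. Hence $d(x,\hat t)\le\min\{d(x,t),\Lambda\}+1$. ∎

## 5 Summary and Concluding Remarks

We have determined, up to doubly logarithmic terms, the worst-case cost of Gaussian encoders in a variational rate-distortion objective. It is governed by the mutual information per stochastic layer, and it cannot be removed by wider latent spaces, learned priors or stronger decoders.

Two questions remain open. The doubly logarithmic terms in our bounds do not match, and we have not optimized the constants, so the results are asymptotic in nature. Also, Theorem 2 uses a distortion built for the purpose. We do not know the worst-case gap when the distortion is required to be squared error or cross-entropy.

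## Appendix A: Proof of Theorem 1

The construction has three parts.

1. The decoder reads a random codebook at the endpoint of a Gaussian walk whose steps shrink geometrically.
2. The encoder waits for a good codeword and then steers the walk to it. As in the feedback scheme of Schalkwijk and Kailath (1966), the steering is linear and Gaussian, so losses do not accumulate over layers.
3. With $m$ components, the encoder chooses at random among several codewords and recovers the entropy of that choice. This is the bits-back argument of Hinton and van Camp (1993).

### A.1 Preliminary Reductions

Let $W$ be a minimizing channel or, if there is none, a channel with $\mathcal L(W)\le\mathcal L^*+1$. Let $Q$ be its output law, and define

$$
Z(x)=\int e^{-d(x,t)}Q(dt),\qquad \ell_x(t)=\frac{e^{-d(x,t)}}{Z(x)},\qquad \iota(x)=\mathrm{KL}(\ell_xQ\|Q). \tag{4}
$$

By Lemma 6, $\mathbb E[-\log Z(X)]\le\mathcal L^*+1$.

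The *cost* of an input is its KL term plus its expected capped distortion. If $-\log Z(x)\ge\Lambda$, we take $q(\cdot|x)=p$, at a cost of at most $-\log Z(x)$. Let $\mathcal X_0$ be the set of remaining inputs. On $\mathcal X_0$ we have $\ell_x<e^\Lambda$, and hence $\iota(x)\le\Lambda$. Together with Lemma 6, this gives $\mathbb E[\iota(X);X\in\mathcal X_0]\le\min\{R,\Lambda\}$.

This is the only property of $R$ that we use, so we may assume $R\le\Lambda$. We may also assume $m\le e^\Lambda$. Otherwise we use only $\lfloor e^\Lambda\rfloor$ components, which changes the claimed bound by at most $\log2$.

Set

$$
b=m+1,\quad\theta=\frac1{16\log\Lambda},\quad\gamma=\sqrt{2\log\Lambda},\quad J=\left\lceil1+\frac{(2R+5)\log\Lambda}{L\log b}\right\rceil,\quad\bar J=J+\lceil4\Lambda\rceil .
$$

Since $1/\theta\le\Lambda^3$, these choices give

$$
b^{LJ}\ge\frac m\theta\,e^{2(R+1)\log\Lambda},\qquad b^{\bar J}\ge\frac m\theta\,e^{\Lambda}. \tag{5}
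$$

Call $x\in\mathcal X_0$ *typical* if $\iota(x)+1\le(R+1)\log\Lambda$, and *atypical* otherwise. By Markov's inequality, the atypical inputs have probability at most $1/\log\Lambda$. Put $J_x=J$ for typical $x$ and $J_x=\bar J$ for atypical $x$.

### A.2 The Decoder and the Encoder

**Decoder.** Split every interval $[z,z+1)$, $z\in\mathbb Z$, into $\bar J$ subintervals, where subinterval $i\in\{0,\dots,\bar J-1\}$ has length

$$
\lambda_i=\frac1{2\bar J}+\frac{\mathbb 1\{i<J\}}{2J}.
$$

Cut subinterval $i$ into $b^i$ equal *cells of class $i$*. Give each cell $c$ an independent codeword $T_c\sim Q$.

Let $\sigma_j=b^{(L-j)J}$ for $j\le L$, and let $\sigma_{L+1}=0$. Define

$$
V_0=0,\qquad V_j=V_{j-1}+(\sigma_j^2-\sigma_{j+1}^2)^{1/2}\,U_j .
$$

Under the standard normal prior, the law of $V_L$ given $U_{<j}$ is $\mathcal N(V_{j-1},\sigma_j^2)$. The decoder outputs the codeword of the cell containing $V_L$.

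**Levels.** Fix $x\in\mathcal X_0$. Each *level* $h\in\{0,\dots,H-1\}$ is associated with a layer $j$ and a class $i$.

- If $x$ is typical, then $H=LJ$ and $h=(L-j)J+i$ with $0\le i<J$.
- If $x$ is atypical, then $H=\bar J$, $j=L$ and $i=h$.

In both cases $\sigma_jb^i=b^h$ and $\lambda_i\ge1/(2J_x)$. The *window* of layer $j$ is the interval $[\lfloor V_{j-1}\rfloor,\lfloor V_{j-1}\rfloor+\sigma_j)$. It contains exactly $b^h$ cells of class $i$, and all its points lie within $\sigma_j$ of $V_{j-1}$.

**Tickets.** Put $y_c=m\,\ell_x(T_c)/\theta$. A cell $c$ is a *candidate at level $h$* if it has the class associated with $h$, lies in the window of the layer associated with $h$, and satisfies $b^h\le y_c<b^{h+1}$. It then *claims* $\lfloor y_c/b^h\rfloor\in\{1,\dots,m\}$ tickets. A cell is a candidate at no more than one level.

Tickets $1,\dots,m$ are handed out in order, layer by layer and from left to right within a layer. Each candidate receives its claim, or whatever remains if that is less. Given $x$ and the codebook, the assignment at layer $j$ depends only on $U_{<j}$.

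**Encoder.** For each ticket $a$, define an encoder $q^a$ as follows. It samples from the prior until ticket $a$ is handed to a cell $c$, say at layer $j$. It then *commits* to $c$. This means that it draws $(U_j,\dots,U_L)$ from the law under which

- $V_L$ is Gaussian, centered at the midpoint of $c$, with standard deviation $s=|c|/(2\gamma)$, where $|c|$ is the length of $c$;
- the conditional law of $(U_j,\dots,U_L)$ given $V_L$ is the same as under the prior.

This law is jointly Gaussian and nondegenerate, so every conditional factor of $q^a$ is Gaussian. Our encoder is $q=\frac1m\sum_aq^a$. Its $j$-th factor is a mixture of $m$ Gaussians with weights proportional to $q^a(u_{<j}|x)$, as required.

### A.3 Analysis of the Cost

**Lemma 1.** *For each $x\in\mathcal X_0$ and each $a$, the probability that $q^a$ never commits, averaged over the codebook, is at most $e/\Lambda$.*

*Proof.* The encoder follows the prior until it commits. It therefore suffices to bound the probability that fewer than $m$ tickets are claimed along a path drawn from the prior independently of the codebook.

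Condition on such a path. The claims of different cells are then independent and lie in $[0,m]$. Let $\Sigma$ be their sum divided by $m$, and let $y=m\ell_x(T)/\theta$ with $T\sim Q$. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,

$$
\mathbb E\Sigma=\frac1m\sum_{h<H}b^h\,\mathbb E\big[\lfloor y/b^h\rfloor;\,b^h\le y<b^{h+1}\big]\ge\frac1{2\theta}\,(\ell_xQ)\{1\le y<b^H\}.
$$

Under $\ell_xQ$, the event $y<1$ has probability at most $\theta\le1/4$. For atypical $x$, the event $y\ge b^H$ is empty by (5). For typical $x$, (5) shows that this event implies $\log\ell_x\ge2(\iota(x)+1)$. The positive part of $\log\ell_x$ has mean at most $\iota(x)+1/e$ under $\ell_xQ$, so the event has probability at most $1/2$.

Thus $\mathbb E\Sigma\ge1/(8\theta)=2\log\Lambda$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we obtain

$$
\mathbb P(\Sigma<1)\le e\,\mathbb Ee^{-\Sigma}\le e^{1-\mathbb E\Sigma/2}\le e/\Lambda. \qquad ∎
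$$

**Lemma 2.** *Averaged over the codebook, the cost of $x\in\mathcal X_0$ is at most $-\log Z(x)+\log(4\gamma J_x/\theta)+6$.*

*Proof.* Fix the codebook for now. Draw a uniform ticket $\tau$ and then $U\sim q^\tau$. Let $\mathcal C$ be the event that $q^\tau$ commits. On $\mathcal C$, let $c$ be the target cell, $h$ its level and $K$ the number of tickets it received. Given the history up to the commitment, the walk misses $c$ with probability at most $e^{-\gamma^2/2}=1/\Lambda$.

By the chain rule, a commitment at layer $j$ contributes to $\mathrm{KL}(q^\tau\|p)$ only the divergence between the two laws of $V_L$. Their means differ by at most $\sigma_j$, and $s\le\sigma_j$. The contribution is therefore at most

$$
\log\frac{\sigma_j}s+\frac12\le\log(4\gamma J_xb^h)+\frac12. \tag{6}
$$

Next we bound $\mathcal I(\tau;U)$ from below. For a path $u$, let $\mathcal A(u)$ be the set of tickets that the assignment rule, run along $u$, gives to the cell containing $V_L$. If this set is empty, replace it by $\{1,\dots,m\}$. Let $\rho(\cdot|u)$ be the equal mixture of the uniform laws on $\mathcal A(u)$ and on $\{1,\dots,m\}$.

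We always have $\rho(\tau|U)\ge1/(2m)$. If the encoder commits and hits its target, then $\mathcal A(U)$ is the ticket set of $c$, and so $\rho(\tau|U)\ge1/(2K)$. Lemma 7 and $\log m\le\Lambda$ give

$$
\mathcal I(\tau;U)\ge\mathbb E\Big[\log\frac mK;\,\mathcal C\Big]-1-\log2. \tag{7}
$$

The expected capped distortion is at most

$$
\mathbb E\big[-\log Z(x)-\log\ell_x(T_c);\,\mathcal C\big]+1+\Lambda\,\mathbb P(\mathcal C^c). \tag{8}
$$

By Lemma 7, $\mathrm{KL}(q\|p)=\mathbb E\,\mathrm{KL}(q^\tau\|p)-\mathcal I(\tau;U)$. Combine (6)–(8), average over the codebook and apply Lemma 1. The cost is at most

$$
\mathbb E\Big[-\log Z(x)+\log(4\gamma J_x)+\log\frac{b^hK}{m\,\ell_x(T_c)};\ \mathcal C\Big]+6 .
$$

Since $K\le y_c/b^h$, the last logarithm is at most $\log(1/\theta)$. After this substitution the integrand is a nonnegative constant, so the restriction to $\mathcal C$ can be dropped. ∎

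We now average over $X$. Our parameters satisfy

$$
J\le10\log\Lambda\cdot\Big(1+\frac R{L\log b}\Big),\qquad\log\bar J\le C\log\Lambda .
$$

Atypical inputs have probability at most $1/\log\Lambda$, so $\mathbb E[\log J_X;X\in\mathcal X_0]\le\log J+C$. Also $\log(4\gamma/\theta)\le\frac32\log\log\Lambda+C$. The bound of Theorem 1 therefore holds on average over codebooks, and hence for at least one codebook. ∎

## Appendix B: Proof of Theorem 2

The proof has three steps.

1. We cut a Gaussian into many small pieces and divide them at random into two groups. No quadratic polynomial can tell the groups apart, in any dimension.
2. We deduce that a Gaussian cannot fit a sparse sum of small independent random measures, even if it is chosen after seeing them.
3. We apply this to each layer of the encoder, for a source with independent distortions.

### B.1 Quadratic Phases and Random Splits

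The first lemma uses the repeated Cauchy–Schwarz argument of Babai et al. (1992) and Gowers (2001).

**Lemma 3.** *Let $q$ be a Gaussian density on $\mathbb R^k$. Let $r_1,\dots,r_N\ge0$ satisfy $\sum_tr_t\le q$ and $\int r_t\le\delta$. For independent uniform signs $\varepsilon_t$,*

$$
\mathbb E\sup_\varphi\Big|\int e^{\mathrm i\varphi}\sum_t\varepsilon_tr_t\Big|\le2\,\delta^{1/40},
$$

*where the supremum is over all real polynomials $\varphi$ of degree at most two.*

*Proof.* After an affine change of variables, $q$ is standard. Put $f_t=r_t/q$ and $f=\sum_t\varepsilon_tf_t$, and note that $\sum_tf_t\le1$. Take independent vectors $G_a^0,G_a^1\sim\mathcal N(0,I/3)$ for $a=1,2,3$. For $\alpha\in\{0,1\}^3$, let $G_\alpha=G_1^{\alpha_1}+G_2^{\alpha_2}+G_3^{\alpha_3}$.

Because $\varphi$ is quadratic, $e^{\mathrm i\varphi(z_1+z_2+z_3)}$ is a product of three functions of modulus one, the $a$-th of which does not depend on $z_a$. Apply Cauchy–Schwarz three times. The $a$-th application duplicates $z_a$ and removes all copies of the $a$-th function. This gives, for every $\varphi$,

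$$
\Big|\int e^{\mathrm i\varphi}fq\Big|^8\le\mathbb E_G\prod_{\alpha\in\{0,1\}^3}f(G_\alpha). \tag{9}
$$

Expand the product and average over the signs. A term survives only if the index $t$ chosen at $\alpha=0$ is also chosen at some $\alpha\ne0$. Summing out the other six indices, the average of the right side of (9) is at most

$$
\sum_{\alpha\ne0}\sum_t\mathbb E f_t(G_0)f_t(G_\alpha).
$$

For $\alpha\ne0$, the standard Gaussian vectors $G_0$ and $G_\alpha$ have correlation $0$, $1/3$ or $2/3$. Lemma 8 and $0\le f_t\le1$ give

$$
\mathbb E f_t(G_0)f_t(G_\alpha)\le\|f_t\|_{5/3}^2\le\Big(\int r_t\Big)^{6/5}\le\delta^{1/5}\int r_t .
$$

The eighth moment of the supremum is thus at most $7\delta^{1/5}$, and Jensen's inequality finishes the proof. ∎

### B.2 A Gaussian Cannot Overfit

The next proof uses a ghost sample, in the manner of Vapnik and Chervonenkis (1971), but it resamples only a random half of the data.

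**Lemma 4.** *Let $\xi=(\xi_1,\dots,\xi_N)$ have independent entries. For each $t$, let $\nu_t\ge0$ be a function on $\mathbb R^k$ determined by $\xi_t$, and put $\nu=\sum_t\nu_t$. Suppose that, for some $\delta\le1$ and $A\ge2$:*

*(i) $\int\nu_t\le\delta$ for every $t$ and every outcome;*

*(ii) $\sum_t\mathbb P(\nu_t(u)>0)\le\delta$ for every $u$;*

*(iii) $\mathbb E\int\nu\le A$.*

*Then every Gaussian density $q$ that is a function of $\xi$ satisfies*

$$
\eta:=\mathbb E\int\min\{q,\nu\}\le3A\,\delta^{1/160}.
$$

*Proof.* Put $r_t=\min\{q,\nu\}\,\nu_t/\nu$, with $r_t=0$ where $\nu=0$. Then $r_t\le\nu_t$ and $\sum_tr_t\le q$. Draw uniform signs $\varepsilon_t$ independently of $\xi$. Let $r^\pm$ and $\nu^\pm$ be the sums of $r_t$ and of $\nu_t$ over the indices with $\varepsilon_t=\pm1$.

Form $\tilde\xi$ from $\xi$ by independently resampling the entries with $\varepsilon_t=-1$. A tilde marks an object computed from $(\tilde\xi,\varepsilon)$. Note that $\tilde\nu^+=\nu^+$. For $a,a'>0$, write

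$$
\kappa(a,a')=\min\{a/a',\,a'/a\}=e^{-|\log a-\log a'|}.
$$

We will compare the integrals of $\kappa(q,\tilde q)$ against $r^+$ and against $r^-$.

*The retained half.* All integrals in this step are over $\{\nu^+>0\}$. Put $\psi=\kappa(q,\nu^+)\,r^+/\nu^+$. Since $r^+\le\min\{q,\nu^+\}$, we have $r^+/\kappa(q,\nu^+)\le q+\nu^+$. Cauchy–Schwarz gives

$$
\mathbb E\int\psi\,\nu^+\ge\frac{(\mathbb E\int r^+)^2}{\mathbb E\int(q+\nu^+)}\ge\frac{(\eta/2)^2}{1+A/2}\ge\frac{\eta^2}{4A}.
$$

By the triangle inequality, $\kappa(q,\tilde q)\ge\kappa(q,\nu^+)\,\kappa(\tilde q,\nu^+)$. Also $\kappa(\tilde q,\nu^+)\ge\tilde\psi$. Hence $\kappa(q,\tilde q)\,r^+\ge\psi\tilde\psi\,\nu^+$.

Let $\mathcal G$ be generated by $\varepsilon$ and the retained entries of $\xi$. Given $\mathcal G$, the function $\nu^+$ is fixed, and $\psi$ and $\tilde\psi$ are independent with the same law. A second use of Cauchy–Schwarz yields

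$$
\mathbb E\int\kappa(q,\tilde q)\,r^+\ge\mathbb E\int\mathbb E[\psi|\mathcal G]^2\,\nu^+\ge\frac{(\mathbb E\int\psi\,\nu^+)^2}{A}\ge\frac{\eta^4}{16A^3}. \tag{10}
$$

*The resampled half.* We have $\kappa(q,\tilde q)\,r^-\le\tilde q\,\mathbb 1\{\nu^->0\}$. Given $(\varepsilon,\tilde\xi)$, the density $\tilde q$ is fixed, and the entries $\xi_t$ with $\varepsilon_t=-1$ keep their original laws. By (ii),

$$
\mathbb E\int\kappa(q,\tilde q)\,r^-\le\delta. \tag{11}
$$

*Comparison.* The function $\log(q/\tilde q)$ is a real polynomial of degree at most two. The characteristic function of the Cauchy law gives

$$
\kappa(q,\tilde q)=\int_{\mathbb R}e^{\mathrm is\log(q/\tilde q)}\,\frac{ds}{\pi(1+s^2)} .
$$

Whatever $\tilde q$ is, $|\int\kappa(q,\tilde q)(r^+-r^-)|$ is therefore bounded by the supremum in Lemma 3. By (i), that lemma applies conditionally on $\xi$. Together with (10) and (11), it gives

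$$
\frac{\eta^4}{16A^3}\le\delta+2\delta^{1/40}\le3\delta^{1/40}.
$$

The claim follows because $48^{1/4}<3$. ∎

### B.3 The Hard Source

The source is a random energy model (Derrida, 1981) with exponential energies. Let $\mathcal T=\{1,\dots,N\}$ and $X=(X_1,\dots,X_N)$. The entries are independent, and each is the minimum of $R$ and a standard exponential variable. Put

$$
d(x,t)=R-x_t,\qquad\ell_t=e^{X_t},\qquad A=1+R .
$$

For every $y>0$ and every interval $I$ of length $|I|$,

$$
\mathbb P(\ell_t>y)\le1/y,\qquad\mathbb E\ell_t=A,\qquad\mathbb E[\ell_t;\,X_t\in I]\le|I|+1. \tag{12}
$$

Up to a function of $x$, this distortion is a negative log-likelihood, namely that of the family $p(dx|t)=A^{-1}e^{x_t}P_X(dx)$.

Take the channel $W(t|x)\propto e^{x_t}$, and bound its mutual information by its mean divergence from the uniform law. This gives $\mathcal L^*\le R-\mathbb E\log\frac1N\sum_t\ell_t$. By the law of large numbers and bounded convergence, the right side tends to $R-\log A$ as $N\to\infty$. Fix $N$ so large that

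$$
\mathcal L^*\le R-\log R. \tag{13}
$$

### B.4 Analysis of the Layers

Fix an $(L,m)$-model and $\delta\in(0,1)$. Let $U\sim q(\cdot|X)$ and $T=g(U)$, and define the importance weight

$$
\Omega=\ell_T\,\frac{p(U)}{q(U|X)} .
$$

Write $\mathbb E_0$ for expectation when $U$ is instead drawn from $p$, independently of $X$. For every event $\mathcal E$ we have $\mathbb E[\Omega;\mathcal E]=\mathbb E_0[\ell_T;\mathcal E]$. In particular, $\mathbb E\Omega=A$.

Factor the prior as $p(u)=\prod_jp_j(u_j|u_{<j})$. Let $\pi_j(t|u_{\le j})$ be the probability under the prior that $g(U)=t$, given $U_{\le j}=u_{\le j}$. Define

$$
B_j=\pi_j(T|U_{\le j})\,\ell_T,\qquad\mathcal M=\{\delta\le B_j\le1/\delta\text{ for some }0\le j\le L\}.
$$

**Lemma 5.** *We have*

$$
\mathbb E[\Omega;\mathcal M]\le(L+1)\big(1+2\log(1/\delta)\big),\qquad\mathbb P(\Omega>1,\ \mathcal M^c)\le6LmA\,\delta^{1/480}.
$$

*Proof.* Under $\mathbb E_0$ and given $U$, the condition $\delta\le B_j\le1/\delta$ confines $X_T$ to a fixed interval of length at most $2\log(1/\delta)$. The first bound follows from (12) by summing over $j$.

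For the second bound, note that $B_L=\ell_T\ge1$, so $B_L>1/\delta$ on $\mathcal M^c$. Hence on $\mathcal M^c$ either $B_0>1/\delta$, or one of the events

$$
\mathcal J_j=\{B_{j-1}<\delta,\ B_j>1/\delta\},\qquad1\le j\le L,
$$

occurs. By (12),

$$
\mathbb P(B_0>1/\delta)\le\sum_t\mathbb P\big(\pi_0(t)\,\ell_t>1/\delta\big)\le\delta .
$$

Now fix $j$. For a fixed prefix $v=u_{<j}$, define functions of $u_j$ by

$$
\nu_t(u_j)=p_j(u_j|v)\,\pi_j(t|v,u_j)\,\ell_t\;\mathbb 1\big\{\pi_{j-1}(t|v)\,\ell_t<\delta,\ \ \pi_j(t|v,u_j)\,\ell_t>1/\delta\big\}.
$$

These satisfy the hypotheses of Lemma 4 with $\xi=X$. Indeed, $\int p_j\pi_j\,du_j=\pi_{j-1}$ gives (i) and (iii). By (12), $\mathbb P(\nu_t(u_j)>0)\le\delta\,\pi_j(t|v,u_j)$, which gives (ii). Independence and (i) also yield

$$
\mathbb E\Big(\int\nu\Big)^2\le A^2+\delta A\le2A^2. \tag{14}
$$

Under the encoder, the prefix depends on $X$. We remove this dependence by a change of measure. By the definition of $\Omega$,

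$$
\mathbb P(\Omega>1,\mathcal J_j)\le\mathbb E\int\min\big\{q(u|X),\ p(u)\,\ell_{g(u)}\mathbb 1_{\mathcal J_j}\big\}\,du .
$$

Moving the integral over $u_{>j}$ inside the minimum can only increase the right side. The two arguments then become $q(v|X)\,q_j(u_j|X,v)$ and $p(v)\,\nu(u_j)$, where $q(v|X)$ and $p(v)$ are the marginal densities of the prefix. With $w=q(v|X)/p(v)$, we obtain

$$
\mathbb P(\Omega>1,\mathcal J_j)\le\mathbb E_0\int\min\{w\,q_j,\ \nu\}\,du_j,\qquad\mathbb E_0w\le1. \tag{15}
$$

In (15) the prefix is independent of $X$. Put $M=\delta^{-1/240}$ and split the expectation in two.

- On $\{w\le M\}$, the integrand is at most $M\sum_{a\le m}\min\{q_{j,a},\nu\}$, where the $q_{j,a}$ are the Gaussian components of $q_j$. Lemma 4, applied for each $v$ and $a$, bounds this part by $3MmA\,\delta^{1/160}=3mA\,\delta^{1/480}$.
- The event $\{w>M\}$ has probability at most $1/M$. Bounding the integrand by $\nu$ and using (14) with Cauchy–Schwarz, this part is at most $\sqrt2\,A\,\delta^{1/480}$.

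So $\mathbb P(\Omega>1,\mathcal J_j)\le5mA\,\delta^{1/480}$. Summing over $j$ and adding $\delta$ proves the lemma. ∎

We can now finish the proof of Theorem 2. Let $\Omega_s$ and $\mathcal M_s$ correspond to the $s$-th importance sample, and let $\bar\Omega$ be the average of $\Omega_1,\dots,\Omega_n$. The objective (3) equals $R-\mathbb E\log\bar\Omega$. By (13), it suffices to show that

$$
\mathbb E\log\bar\Omega\le\log\big(L\log(mnR)\big)+C. \tag{16}
$$

If $L>R$, this follows from $\mathbb E\log\bar\Omega\le\log A$. Suppose that $L\le R$, and take $\delta=(6nLmA^2)^{-480}$. Let $\mathcal B$ be the event that, for some $s$, we have $\Omega_s>1$ and $\mathcal M_s$ fails. Lemma 5 gives $\mathbb P(\mathcal B)\le1/A$.

Outside $\mathcal B$ we have $\bar\Omega\le1+\frac1n\sum_s\Omega_s\mathbb 1_{\mathcal M_s}$. On $\mathcal B$ we use $\log\bar\Omega\le\bar\Omega^{1/2}$. The inequalities of Jensen and Cauchy–Schwarz then give

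$$
\mathbb E\log\bar\Omega\le\log\Big(1+(L+1)\big(1+2\log(1/\delta)\big)\Big)+\sqrt{A\,\mathbb P(\mathcal B)} .
$$

The last term is at most $1$, and $\log(1/\delta)\le C\log(mnR)$. This proves (16). ∎

## Appendix C: Auxiliary Results

The first lemma is the classical variational description of the rate-distortion problem (Csiszár, 1974).

**Lemma 6.** *Let $W$ be a channel with $\mathcal L(W)<\infty$ and output law $Q$, and use the notation (4). Then $\mathcal L^*\le\mathbb E[-\log Z(X)]\le\mathcal L(W)$. If $W$ is a minimizer, then $\mathbb E\,\iota(X)=\mathcal I(X;T)$.*

*Proof.* Expanding the divergence gives

$$
\mathcal L(W)=\mathbb E[-\log Z(X)]+\mathbb E\,\mathrm{KL}\big(W(\cdot|X)\,\|\,\ell_XQ\big).
$$

The channel $x\mapsto\ell_xQ$ has mutual information at most $\mathbb E\,\iota(X)$, so its value is at most $\mathbb E[-\log Z(X)]$. This proves both inequalities. For a minimizer they force $W(\cdot|X)=\ell_XQ$ almost surely. ∎

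**Lemma 7.** *Let $\tau$ be uniform on $\{1,\dots,m\}$, let $U\sim q^\tau$, and let $q=\frac1m\sum_aq^a$. For every density $p$ and every kernel $\rho$,*

$$
\mathrm{KL}(q\|p)=\mathbb E\,\mathrm{KL}(q^\tau\|p)-\mathcal I(\tau;U),\qquad\mathcal I(\tau;U)\ge\mathbb E\log\big(m\,\rho(\tau|U)\big).
$$

The identity is the chain rule for divergence, and the inequality is the bound of Barber and Agakov (2003).

**Lemma 8 (Gaussian hypercontractivity; Nelson, 1973; O'Donnell, 2014, Section 11.1).** *Let $G$ and $G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$. Then, for all nonnegative functions $f$ and $f'$,*

$$
\mathbb Ef(G)f'(G')\le\|f\|_{1+\varrho}\,\|f'\|_{1+\varrho},
$$

*where the norms are taken under the standard Gaussian law.*
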